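# The exact range of approximation of smooth non-linear statistics by general self-normalized sums

Claude

*Autonomous unpublished manuscript*

Let $T_n$ be a standardized smooth function of the mean of $n$ bounded i.i.d. random vectors. We determine how well a single general self-normalized sum, with arbitrary summands and with constants adjusted to each level, can reproduce the events $\{T_n\ge y\}$, $1\le y\le x$. Under two non-degeneracy conditions, the least relative error has exact order $\min\{1,x/\sqrt n+x^3/n\}$ for $2\le x\le c\sqrt n$, and it tends to one when $x/n^{1/3}\to\infty$. For semialgebraic functions of $k$ sums, of bounded complexity, the non-degenerate threshold is $n^{k/(2k+2)}$. We also show that, if the level surface of $T_n$ is curved, the additive terms in the existing Cramér-type bounds exceed the tail probability for $Cn^{1/6}\le x\le c\sqrt n$, whichever decomposition is used.

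*Keywords:* Cramér-type moderate deviation; lower bound; non-linear statistic; self-normalization; sign patterns

## 1. Introduction

Moderate deviations of a Studentized statistic are often derived from a decomposition
$$T_n=\frac{S_n+D_{1n}}{V_n(1+D_{2n})^{1/2}},\qquad S_n=\sum_{i=1}^nX_i,\quad V_n^2=\sum_{i=1}^nY_i^2,\tag{1.1}$$
where the pairs $(X_i,Y_i)$ are independent and $D_{1n},D_{2n}$ are treated as perturbations. Shao and Zhou (2016) studied $Y_i=X_i$ and reached the range $x=o(n^{1/6})$ for Studentized $U$-statistics. Gao, Shao and Shi (2022) allowed general $Y_i$, without remainders, and reached $o(n^{1/4})$ by means of a skewness factor $\Psi_x^*$.

The manuscript of Liu, Shao and Xu combines the two settings, with main term $[1-\Phi(x)]\Psi_x^*$. The remainders enter through a quantity $Q_{n,x}$, formed from weighted absolute moments of $D_{jn}$ and of its leave-one-out differences. The upper bound also contains the additive term
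$$\mathcal A_n(x)=P\big(|D_{1n}|>V_n/(4x)\big)+P\big(|D_{2n}|>1/(4x^2)\big).\tag{1.2}$$

Once $Y_i$ is free and remainders are allowed, a given statistic has many decompositions (1.1). We ask what the best of them can achieve. For smooth functions of a bounded sample mean, under the non-degeneracy conditions of Section 2, the answer has three parts.

* No decomposition makes (1.2) negligible beyond order $n^{1/6}$, which is where the skewness factor starts to matter.
* Nevertheless, for a suitable pair $(X_i,Y_i)$ the remainders can be replaced by constants throughout $x=o(n^{1/3})$.
* No array $(X_i,Y_i)$ that is common to all levels goes further. Here the summands need not be identically distributed or integrable.

The lower bounds of Bentkus, Götze and Zitikis (1994) and the example of Chen and Shao (2007) concern absolute errors in normal approximation. So does the recent work of Jing, Liu, Wang and Zhou (2026) on symmetric statistics. We know of no earlier lower bound in the moderate deviation range that holds over all decompositions.

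Our upper bound uses Cramér's conjugate method at a dominating point (Ney, 1983), with the curve of tilts replaced by a Taylor polynomial. This idea is familiar from statistical curvature (Efron, 1975) and higher-order asymptotic sufficiency (Suzuki, 1978). The main work lies in the lower bound. We couple the conjugate measures of several levels so that they share about half of the sample, and show that $k$ sums over the shared half cannot locate $k+1$ log-likelihood ratios. The last step counts sign patterns of polynomials, a device used in communication complexity by Alon, Frankl and Rödl (1985).

## 2. Main Results

Let $\zeta_1,\dots,\zeta_n$ be i.i.d. with law $\pi$, and let $Z_i=Z(\zeta_i)$, where $Z$ is a bounded measurable map into a separable real Hilbert space $\mathbb H$. Assume that $\mathbb EZ_1=0$ and that the covariance operator $\Sigma$ is injective. Let $H$ be a $C^\infty$ function near $0\in\mathbb H$, with
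$$H(0)=0,\qquad w_0=\nabla H(0),\qquad\langle w_0,\Sigma w_0\rangle=1.$$
Throughout, $\bar Z=n^{-1}\sum Z_i$, and $T_n$ is a real statistic such that, for some constants $C_0,\rho>0$,
$$|T_n-\sqrt n\,H(\bar Z)|\le C_0n^{-1/2}\quad\text{whenever }|\bar Z|\le\rho.\tag{2.1}$$

Two kinds of integer invariants govern the results. First, let $r$ be the rank of the bilinear form $q=\frac12\nabla^2H(0)$ restricted to $w_0^\perp$. Thus $r\ge1$ means that the surface $\{H=0\}$ is curved at the origin.

Second, put $\Lambda(\vartheta)=\log\mathbb Ee^{\langle\vartheta,Z_1\rangle}$. By the implicit function theorem, the equation $\vartheta=\lambda\nabla H(\nabla\Lambda(\vartheta))$ has a smooth solution near $0$ for small $\lambda$. Along it, $H(\nabla\Lambda(\vartheta))$ has derivative $1$ at $\lambda=0$. Reparametrizing gives smooth curves with
$$\theta(t)=\lambda(t)w(t),\quad w(t)=\nabla H(\mu(t)),\quad\mu(t)=\nabla\Lambda(\theta(t)),\quad H(\mu(t))=t,\tag{2.2}$$
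where $\lambda(t)=t+O(t^2)$ and $\theta'(0)=w_0$. Let $m_k$ be the least $m$ for which $\theta'(0),\dots,\theta^{(m)}(0)$ span a space of dimension $k+1$. Then $m_k\ge k+1$, and equality is the non-degenerate case.

For two events put
$$J(A,B)=\frac{P(A\triangle B)}{P(A\cup B)}=1-\frac{P(A\cap B)}{P(A\cup B)},$$
with $J=0$ if both are null. Define
$$\Delta_n(x)=\inf_{(X_i,Y_i)}\ \sup_{1\le y\le x}\ \inf_{d_1\in\mathbb R,\,d_2>-1}J\Big(\{T_n\ge y\},\ \{S_n+d_1\ge yV_n(1+d_2)^{1/2}\}\Big).$$
Here $X_i$ and $Y_i$ range over all real measurable functions of $\zeta_i$, which may depend on $i$, $n$ and $x$.

Positive constants $c,C$ may change from line to line. They depend only on $\pi,Z,H,C_0,\rho$ and on the integers $k,\kappa$ introduced below.

**Theorem 2.1.** *Suppose that $m=m_2<\infty$, and put $\tau_n(x)=x^m/n^{(m-1)/2}$.*

*(i) For $2\le x\le c\sqrt n$,*
$$c\min\{1,\tau_n(x)\}-\frac{Cx}{\sqrt n}\le\Delta_n(x)\le C\Big(\frac x{\sqrt n}+\tau_n(x)\Big).$$

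*(ii) If $r\ge2$, then also $\Delta_n(x)\ge cx/\sqrt n$ in this range.*

*(iii) If $\tau_n(x_n)\to\infty$, then $\Delta_n(x_n)\to1$.*

*The upper bound is attained by bounded i.i.d. pairs with $\mathbb EX_i=0$ and $\sum\mathbb EX_i^2=\sum\mathbb EY_i^2=1$. In particular, if $m_2=3$ and $r\ge2$, then*
$$\Delta_n(x)\asymp\min\Big\{1,\frac x{\sqrt n}+\frac{x^3}n\Big\},\qquad2\le x\le c\sqrt n.\tag{2.3}$$

The lower bounds do not depend on the form of the normalizer. Say that $\mathcal S\subset\mathbb R^k$ has *complexity $\kappa$* if membership in $\mathcal S$ is determined by the signs of at most $\kappa$ polynomials of degree at most $\kappa$. A *$k$-sum event* is an event $\{\sum_if_i(\zeta_i)\in\mathcal S\}$, where $\mathcal S$ has complexity $\kappa$ and the *summands* $f_i$ are arbitrary measurable maps into $\mathbb R^k$. Put
$$\Delta_n^{k,\kappa}(x)=\inf_{(f_i)}\ \sup_{1\le y\le x}\ \inf_{\mathcal S}J\Big(\{T_n\ge y\},\Big\{\sum_{i=1}^nf_i(\zeta_i)\in\mathcal S\Big\}\Big).$$

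**Theorem 2.2.** *Fix $k,\kappa\ge1$ and suppose that $m_k<\infty$. Then (i)–(iii) hold for $\Delta_n^{k,\kappa}$, with $m=m_k$ and with the condition $r\ge k$ in (ii). In particular, the threshold is $n^{k/(2k+2)}$ when $m_k=k+1$.*

Next we translate Theorem 2.1 into a limit on Cramér-type bounds. By a *decomposition* we mean an almost sure identity (1.1), with $V_n>0$ and $D_{2n}>-1$, in which $(X_i,Y_i)$ is a function of $\zeta_i$ and the remainders are functions of the sample.

**Corollary 2.1.** *Fix a decomposition and, for each $y\in[1,x]$, numbers $p_y>0$, $d_1(y)$ and $d_2(y)>-1$. Suppose that for all remainders $D_1$ and $D_2>-1$,*
$$\Big|\frac1{p_y}P\Big(\frac{S_n+D_1}{V_n(1+D_2)^{1/2}}\ge y\Big)-1\Big|\le\mathcal E_y(D_1,D_2),$$
*where $\mathcal E_y$ does not increase when $D_j$ is replaced by $D_j\vee d_j(y)$ or by $D_j\wedge d_j(y)$. Then*
$$\sup_{1\le y\le x}\mathcal E_y(D_{1n},D_{2n})\ge\frac{\Delta_n(x)}{2-\Delta_n(x)}.$$

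Both $Q_{n,y}$ and $\mathcal A_n(y)$ have this monotonicity with $d_1=d_2=0$, the leave-one-out versions being truncated in the same way. So when $m_2=3$, no bound of this type has a uniformly vanishing error beyond $o(n^{1/3})$, even with a different main term or with centered remainders. The additive term fails much earlier.

**Theorem 2.3.** *Suppose that $r\ge1$. For $C\le x\le c\sqrt n$, every decomposition, even one depending on $x$, satisfies*
$$\mathcal A_n(x)\ge n^{-1/2}e^{-C\sqrt n/x}.\tag{2.4}$$
*Consequently $\mathcal A_n(x)\ge e^{x^2/4}P(T_n\ge x)$ for $Cn^{1/6}\le x\le c\sqrt n$. Conversely, some decomposition satisfies $\mathcal A_n(x)\le Ce^{-c\sqrt n/x}$ for $1\le x\le c\sqrt n$.*

**Example 2.1 (Studentized covariance).** Let $\zeta=(\xi,\eta)$ be bounded and have a Lebesgue density, with $\mathbb E\xi=\mathbb E\eta=\mathbb E\xi\eta=0$ and $\mathbb E\xi^2\eta\ne0$. Let $T_n=\sqrt n\,\hat c/\hat s$, where $\hat c$ and $\hat s^2$ are the empirical mean and variance of the products $(\xi_i-\bar\xi)(\eta_i-\bar\eta)$.

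Take for $Z$ the eight centered monomials $\xi^a\eta^b-\mathbb E\xi^a\eta^b$, with $0\le a,b\le2$ and $(a,b)\neq(0,0)$. Then $H(z)=(z_{11}-z_{10}z_{01})/s(z)$, where $s(\bar Z)=\hat s$. On $w_0^\perp=\{z_{11}=0\}$ we have $q(z,z)=-z_{10}z_{01}/s(0)$, so $r=2$. Moreover
$$\frac{\partial H}{\partial z_{22}}=-\frac H{2s^2},\qquad\frac{\partial H}{\partial z_{12}}=\frac{Hz_{10}}{s^2},\qquad\mu_{10}(t)=\frac{t\,\mathbb E\xi^2\eta}{s(0)}+O(t^2).$$
The coordinates $11$, $22$ and $12$ of $\theta(t)$ therefore vanish to exact orders $1$, $2$ and $3$. Hence $m_2=3$, and both (2.3) and Theorem 2.3 apply.

**Remark 2.1.** These results limit the treatment of remainders as perturbations. They do not exclude formulas for $P(T_n\ge x)$ built directly from $H$, such as saddlepoint approximations. If the summands may change with the level $y$, the term $\tau_n$ disappears, by (3.5) below, but (ii) and Theorem 2.3 persist. Boundedness restricts the upper bounds. For the lower bounds, it shows that no moment assumption can help.

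**Remark 2.2.** We do not use the theorem of Liu, Shao and Xu, and its lower bound (their (2.2)) cannot hold in the whole stated range.

To see this, let $\sqrt nX_i$ equal $-\sqrt2$ or $1/\sqrt2$ with probabilities $1/3$ and $2/3$. Take $Y_i=n^{-1/2}$, $x=n^{1/3}$, $D_{1n}=-(S_n-x+1)_+$ and $D_{2n}=0$, and define $D_{1n}^{(i)}$ by deleting $X_i$. Their conditions hold for large $n$, and $P(T_n\ge x)=0$.

The weight $e^{xS_n-x^2/2}$ in $Q_{n,x}$ has mean at most $\Psi^*_x$ for large $n$, because the fourth cumulant is negative. Under the normalized weight, $S_n$ has mean $x-n^{1/6}/\sqrt8+O(1)$. All the remainders vanish unless $S_n\ge x-2$, so Hoeffding's inequality gives $Q_{n,x}\to0$. Their lower bound is therefore positive for large $n$.

## 3. Proofs

We begin with the conjugate method. For $0\le y\le c\sqrt n$, put $t_y=y/\sqrt n$, and let $\theta_y,\lambda_y,w_y,\mu_y$ be the values of (2.2) at $t_y$. Under $P_y$ the observations are i.i.d. with law $\pi_y=e^{\langle\theta_y,Z\rangle-\Lambda(\theta_y)}\pi$. Write
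$$G=\sum_{i=1}^n(Z_i-\mu_y),\quad W=\frac{|G|}{\sqrt n},\quad\ell_y=\langle\theta_y,G\rangle,\quad A_y=\{T_n\ge y\},\quad L_y=\{\ell_y\ge0\}.$$
For $y\ge1$ define
$$\nu_y(F)=y\,\mathbb E_y\big[e^{-\ell_y}1_F\big]=y\,e^{nI_y}P(F),\qquad I_y=\langle\theta_y,\mu_y\rangle-\Lambda(\theta_y)=\tfrac12t_y^2+O(t_y^3).\tag{3.1}$$
Since $\nu_y$ is a multiple of $P$, it can be used to compute $J$. Note that $1\le y\le c\sqrt n$ forces $n$ to be large.

**Lemma 3.1.** *Let $n/4\le n'\le n$, with $n$ large. Let $G'$ be the centered sum of $Z$ over $n'$ i.i.d. observations whose $\pi$-density is uniformly within $c$ of $1$, and let $|w-w_0|\le c$. For every interval $\mathcal I$ and every $s\ge0$,*
$$P\big(\langle w,G'\rangle\in\mathcal I,\ |G'|\ge s\sqrt n\big)\le Ce^{-cs^2}\,\frac{1+|\mathcal I|}{\sqrt n}.\tag{3.2}$$
*There is a constant $C_1$ such that, if $\mathcal I\subset[-3\sqrt n,3\sqrt n]$ and $|\mathcal I|\ge C_1$, then*
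$$P\big(\langle w,G'\rangle\in\mathcal I\big)\ge c|\mathcal I|/\sqrt n.\tag{3.3}$$

**Proof.** The summands of $\langle w,G'\rangle$ are bounded and have variance in $[1/2,2]$. The Berry–Esseen theorem gives (3.3), and also (3.2) for $s=0$.

For general $s$, split $G'$ into two independent centered sums of nearly equal length. On the event in (3.2), one of them has norm at least $s\sqrt n/2$. Each has expected norm at most $C\sqrt n$, so this has probability at most $Ce^{-cs^2}$ by the bounded differences inequality. Condition on that sum and apply the Berry–Esseen theorem to the other. □

**Lemma 3.2.** *Let $1\le y\le c\sqrt n$, $0\le a\le c$, $0\le b\le1$ and $h\ge0$. Then*
$$\nu_y\big(|\ell_y|\le a(1+W^2)+bW\big)\le C(a+b+t_y),\tag{3.4}$$
$$\nu_y(\ell_y\ge h)\le Ce^{-h},\qquad\nu_y(A_y\triangle L_y)\le Ct_y,\qquad c\le\nu_y(A_y)\le C.\tag{3.5}$$

**Proof.** Recall that $\ell_y=\lambda_y\langle w_y,G\rangle$ and $t_y/2\le\lambda_y\le2t_y$. Put $h_j=a(1+(j+1)^2)+b(j+1)$. Splitting according to $j\le W<j+1$ and using (3.2), we bound the left side of (3.4) by
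$$C\sum_{j\ge0}e^{h_j-cj^2}(t_y+h_j)\le C(a+b+t_y).$$
Summing (3.2) over unit intervals for $\ell_y$ gives the first bound in (3.5). By (3.3), $\nu_y(0\le\ell_y\le1)\ge c$. Hence $\nu_y(L_y)\asymp1$.

If $|G|\le cn$, then (2.1) and Taylor's formula give
$$\lambda_y\sqrt n\,(T_n-y)=\ell_y+O\big(t_y(1+W^2)\big).$$
If $|G|>cn$, then $|\ell_y|\le Ct_y|G|\le Ct_yW^2$. Thus $A_y\triangle L_y\subset\{|\ell_y|\le Ct_y(1+W^2)\}$, and (3.4) yields the rest of (3.5). □

We use the following theorem of Warren (1968) and Pollack and Roy (1993); see Matoušek (2002, Theorem 6.2.1). A family of $N\ge1$ polynomials of degree at most $\kappa$ on $\mathbb R^k$ realizes at most $C_{k,\kappa}N^k$ sign vectors in $\{-,0,+\}^N$. So for sets $\mathcal S_1,\dots,\mathcal S_N$ of complexity $\kappa$,
$$\#\big\{(1\{s\in\mathcal S_j\})_{j\le N}:s\in\mathbb R^k\big\}\le CN^k.\tag{3.6}$$
Translating a set does not change its complexity.

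The lower bounds rest on two propositions, which are proved after the theorems. The first concerns several levels at once.

**Proposition 3.1.** *Let $m=m_k<\infty$. For every $p>0$ there are $L\ge1$ and $t_*>0$ with the following property. Suppose that $x\ge2$, $t_x\le t_*$ and $t_x\le h\le\tau_n(x)/L$. If $B_y$, $x/2\le y\le x$, are $k$-sum events with the same summands, then for some such $y$,*
$$\Theta_y(h):=\frac y2P_y(B_y,\ 0\le\ell_y\le h)-yP_y(B_y,\ \ell_y<-h)<ph.$$

The second concerns one level. Split a sample into its first $\lfloor n/2\rfloor$ observations and the rest, and call these its halves. Put $\mathbb H_0=w_0^\perp\cap\Sigma\mathbb H$.

The range of $\Sigma$ is dense, and the continuous projection $a\mapsto a-\langle w_0,a\rangle\Sigma w_0$ onto $w_0^\perp$ maps it into $\mathbb H_0$. Hence $\mathbb H_0$ is dense in $w_0^\perp$. In particular, if $r\ge k$, then $q$ has rank at least $k$ on $\mathbb H_0$.

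**Proposition 3.2.** *Fix finite families $(a_l,\alpha_l)$ and $(b_j,\beta_j)$ in $\mathbb H_0\times\mathbb R$ such that all the numbers $M_{lj}=\alpha_l+\beta_j+2q(a_l,b_j)$ are nonzero. There are constants $K_0,c,C$, depending also on these families, with the following property. Let $y\ge0$, $K_0\le K\le cn^{1/4}$ and $Kt_y\le c$. Suppose that an event $F$ contains at least one of the samples $(z_l,z_j')$ whenever first halves $z_l$ and second halves $z'_j$ satisfy*
$$\frac{\sqrt n\,\{T_n(z_l,z_j')-y\}}{K^2M_{lj}}\ge\frac12\quad\text{for all }l,j.\tag{3.7}$$
*Then $P_y(F,\ |\ell_y|\le CK^2t_y)\ge n^{-1/2}e^{-CK^2}$.*

**Proof of Theorem 2.2.** Write $t=t_x$ and $\tau=\tau_n(x)=\sqrt n\,t^m$.

*Upper bound in (i).* We may assume that $\tau\le c$. Let $\tilde\theta$ be the Taylor polynomial of $\theta$ of degree $m-1$. Its values lie in a fixed $k$-dimensional subspace. Take as summands the coordinates of the orthogonal projection of $Z_i$ on this subspace. Then $B_y=\{\langle\tilde\theta(t_y),G\rangle\ge0\}$ is a $k$-sum event, and for $1\le y\le x$,
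$$|\langle\tilde\theta(t_y),G\rangle-\ell_y|\le C\tau W.\tag{3.8}$$
So $B_y\triangle L_y\subset\{|\ell_y|\le C\tau W\}$, and Lemma 3.2 gives $J(A_y,B_y)\le C(t+\tau)$.

*Lower bound in (i).* Suppose that $k$-sum events with common summands satisfy $J(A_y,B_y)\le\delta\le1/2$ for all $y\in[1,x]$. Then $P(A_y\cup B_y)\le2P(A_y)$, so $\nu_y(B_y\triangle L_y)\le C(\delta+t)$ by (3.5).

On $\{\ell_y\le1\}$ we have $yP_y\le e\,\nu_y$. Together with (3.3), this gives a constant $c_1>0$ such that
$$\Theta_y(h)\ge c_1h-C(\delta+t)\qquad\text{for }C_2t\le h\le1,\quad x/2\le y\le x,$$
where $C_2=\max\{1,2C_1\}$. Take $L$ from Proposition 3.1 with $p=c_1/2$, and put $h=\min\{1,\tau/L\}$. If $h\ge C_2t$, the proposition gives $\delta\ge ch-Ct$. If $h<C_2t$, this inequality holds trivially after enlarging $C$.

*Proof of (iii).* Since $\Delta_n^{k,\kappa}$ is nondecreasing in $x$, we may assume that $x_n=o(\sqrt n)$. Suppose that, along a subsequence, $k$-sum events with common summands satisfy $J(A_y,B_y)\le1-\delta$ for all $y\in[1,x_n]$, with $\delta>0$ fixed. Then $\nu_y(A_y\cap B_y)\ge c\delta$ and $\nu_y(B_y)\le C/\delta$. By (3.5),
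$$yP_y(B_y,\ 0\le\ell_y\le h)\ge\nu_y(B_y,\ 0\le\ell_y\le h)\ge c\delta-Ct-Ce^{-h},$$
$$yP_y(B_y,\ \ell_y<-h)\le e^{-h}\nu_y(B_y)\le Ce^{-h}/\delta.$$
For a large fixed $h$ and all large $n$, it follows that $\Theta_y(h)\ge c\delta/4$ for all $y$. This contradicts Proposition 3.1 with $p=c\delta/(4h)$.

*Proof of (ii).* Choose $a^{(1)},\dots,a^{(k)}$ and $b^{(1)},\dots,b^{(k)}$ in $\mathbb H_0$ with $2q(a^{(i)},b^{(j)})=1\{i=j\}$. In these coordinates, $2q(a,b)$ is the scalar product $a\cdot b$ on $\mathbb R^k$.

Choose $N$ hyperplanes $\{(a,\alpha):\alpha+\beta_j+a\cdot b_j=0\}$ in general position in $\mathbb R^{k+1}$, and a point $(a_l,\alpha_l)$ in each open cell. The matrix $(M_{lj})$ then has at least $\binom N{k+1}$ distinct rows of signs. Fix $N$ so that this number exceeds the bound in (3.6).

Let $B$ be any $k$-sum event, defined by a set $\mathcal S$, and put $F=A_x\triangle B$. Suppose that (3.7) holds with $y=x$ and that no sample $(z_l,z'_j)$ lies in $F$. Then $(z_l,z_j')\in B$ exactly when $M_{lj}>0$. But $(z_l,z_j')\in B$ means that the sum over $z_l$ lies in a translate of $\mathcal S$ determined by $z'_j$. This contradicts (3.6).

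Proposition 3.2 therefore applies with $K=K_0$, and gives $\nu_x(F)\ge cx/\sqrt n$. Finally,
$$J(A_x,B)\ge\frac{\nu_x(F)}{\nu_x(A_x)+\nu_x(F)}\ge\frac{cx}{\sqrt n}.\qquad\square$$

**Proof of Theorem 2.1.** The event $\{S_n+d_1\ge yV_n(1+d_2)^{1/2}\}$ is given by the two inequalities
$$S_n+d_1\ge0,\qquad(S_n+d_1)^2\ge y^2(1+d_2)V_n^2.$$
Hence $\Delta_n\ge\Delta_n^{2,2}$, and all the lower bounds follow from Theorem 2.2.

For the upper bound, assume again that $\tau\le c$. The polynomial $\tilde\theta$ spans a plane with a basis $w_0,g$, and its $g$-coordinate is a nonzero polynomial that is $O(t^2)$. We can therefore choose the sign and length of $g$ so that $|\langle g,Z\rangle|\le1/2$ and, for small $t>0$,
$$\tilde\theta(t)=\alpha(t)\{w_0-\beta(t)g\},\qquad\alpha(t)=t+O(t^2),\quad0<\beta(t)\le Ct.$$
Put
$$X_i=\langle w_0,Z_i\rangle/\sqrt n,\qquad Y_i=\{(1+\langle g,Z_i\rangle)/n\}^{1/2}.$$
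These pairs have the stated normalization. At level $y$, let $v=(1+\langle g,\mu_y\rangle)^{1/2}$, and define $d_1,d_2$ by
$$y(1+d_2)^{1/2}=2\sqrt n\,v\beta(t_y),\qquad d_1=\sqrt n\,\{2v^2\beta(t_y)-\langle w_0,\mu_y\rangle\}.$$
Since $V_n=v+\langle g,G\rangle/(2nv)+O(W^2/n)$, we obtain
$$\alpha(t_y)\sqrt n\,\{S_n+d_1-yV_n(1+d_2)^{1/2}\}=\langle\tilde\theta(t_y),G\rangle+O(t_y^2W^2).$$
By (3.8), the resulting event differs from $L_y$ only where $|\ell_y|\le Ct_y^2W^2+C\tau W$. Lemma 3.2 completes the proof. □

**Proof of Corollary 2.1.** Fix $y$, and let $B_y=\{S_n+d_1\ge yV_n(1+d_2)^{1/2}\}$. Let $T^+$ be the statistic with remainders $(D_{1n}\vee d_1,D_{2n}\wedge d_2)$, and $T^-$ the one with remainders $(D_{1n}\wedge d_1,D_{2n}\vee d_2)$. Up to null sets,
$$\{T^-\ge y\}\subset A_y\cap B_y,\qquad A_y\cup B_y\subset\{T^+\ge y\}.$$
If $\mathcal E=\mathcal E_y(D_{1n},D_{2n})$ is less than $1$, the assumed bound for $T^\pm$ gives
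$$1-J(A_y,B_y)\ge\frac{1-\mathcal E}{1+\mathcal E}.$$
So in all cases $\mathcal E\ge J(A_y,B_y)/(2-J(A_y,B_y))$. Take the supremum over $y$. □

**Proof of Theorem 2.3.** We use the classical fact that the sign of an additive function cannot represent "exclusive or". Choose $a,b\in\mathbb H_0$ with $2q(a,b)=1$. In Proposition 3.2 take
$$a_\pm=\pm a,\quad b_\pm=\pm b,\quad\alpha_\pm=\beta_\pm=0,\quad y=0,\quad K^2=\sqrt n/x.$$
This $K$ is admissible for $C\le x\le c\sqrt n$. Let $F$ be the union of the two events in (1.2) and the null set on which the decomposition fails.

Suppose that (3.7) holds and that all four samples avoid $F$. On each of them, $|T_n|\ge1/(2x)$ and $T_n$ has the sign of $M_{lj}$. Also
$$S_n/V_n=T_n(1+D_{2n})^{1/2}-D_{1n}/V_n.$$
The first term has modulus at least $\sqrt3/(4x)$ and the second at most $1/(4x)$. So $S_n$ has the sign of $M_{lj}$ as well. This is impossible, because
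$$S_n(z_+,z'_+)+S_n(z_-,z'_-)=S_n(z_+,z'_-)+S_n(z_-,z'_+).$$
Proposition 3.2 now gives (2.4).

For $x\ge Cn^{1/6}$, the right side of (2.4) is at least $e^{-x^2/20}$. By (3.1) and (3.5), $P(T_n\ge x)\le Ce^{-x^2/3}$. This proves the second assertion.

For the converse, take $X_i=\langle w_0,Z_i\rangle/\sqrt n$, $Y_i=n^{-1/2}$, $D_{1n}=T_n-S_n$ and $D_{2n}=0$. With $W=\sqrt n|\bar Z|$, we have $|D_{1n}|\le C(1+W^2)/\sqrt n$ whenever $W\le c\sqrt n$. The claim follows from $P(W\ge s)\le Ce^{-cs^2}$. □

To prove Proposition 3.1, we need to know how far $k+1$ tilts are from being linearly dependent.

**Lemma 3.3.** *Let $m=m_k<\infty$, and fix distinct $s_0,\dots,s_k\in[1/2,1]$. For small $t>0$ there are a matrix $\mathsf G$ and vectors $\phi_0,\dots,\phi_k$ such that*
$$\theta(s_jt)=\sum_{l=0}^k\mathsf G_{jl}\phi_l,\qquad\|\mathsf G\|\le Ct,\qquad\|\mathsf G^{-1}\|\le Ct^{-m},\qquad\phi_l=e_l+O(t).$$
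*Here $e_0,\dots,e_k$ are fixed and orthonormal for $\langle\cdot,\Sigma\cdot\rangle$, and the constants may depend on the $s_j$.*

**Proof.** Obtain the $e_l$ by Gram–Schmidt from $\theta^{(m_0)}(0),\dots,\theta^{(m_k)}(0)$, where $m_0=1$. By the definition of the $m_l$, Taylor's formula reads
$$\theta(t)=\sum_{l=0}^kg_l(t)e_l+O(t^{m+1}),\qquad g_l(t)=\gamma_lt^{m_l}(1+O(t)),\quad\gamma_l\ne0.$$
Put $\mathsf G_{jl}=g_l(s_jt)$. Then
$$\mathsf G=\big((s_j^{m_l})_{j,l}+O(t)\big)\operatorname{diag}(\gamma_lt^{m_l}).$$
The matrix $(s_j^{m_l})$ is invertible, because a nonzero polynomial with at most $k+1$ terms has at most $k$ positive roots. This gives both norm bounds. Finally, set $\phi_l=\sum_j(\mathsf G^{-1})_{lj}\theta(s_jt)$. □

**Proof of Proposition 3.1.** Write $t=t_x$, and suppose that $\Theta_y(h)\ge ph$ for every $y\in[x/2,x]$.

*Step 1: coupling the levels.* Take levels $y_j=s_jx$, $j=1,\dots,M$, with distinct fixed $s_j\in[1/2,1]$. The number $M$ is chosen in Step 2. For small $t$, the measure $\pi'_j=2\pi_{y_j}-\pi$ is a probability with $\pi$-density $1+O(t)$.

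Let $I$ be a uniformly random subset of $\{1,\dots,n\}$. Given $I$, draw the following independently:

* a *common part* $(\zeta_i)_{i\in I}$, with i.i.d. entries of law $\pi$;
* for each $j$, a list of $N$ *completions* $(\zeta_i)_{i\notin I}$, with i.i.d. entries of law $\pi'_j$.

Since $\pi_{y_j}=(\pi+\pi'_j)/2$, the common part and any one completion of level $j$ form a sample of law $P_{y_j}$. For this sample,
$$\ell_{y_j}=u_j-v,\qquad u_j=\Big\langle\theta_{y_j},\sum_{i\in I}Z_i\Big\rangle,$$
where $v$ depends only on $I$ and the completion.

Let $\Omega_0=\{n/4\le|I|\le3n/4\}$, so that $P(\Omega_0^c)\le2e^{-n/8}$. By (3.2) there is $C_3\ge1$, independent of the levels, such that on $\Omega_0$,
$$P(v\in\mathcal I\mid I)\le C_3|\mathcal I|/x\quad\text{for every interval with }|\mathcal I|\ge t.\tag{3.9}$$
Take $N=\lfloor x/(C_3h)\rfloor$. We have $t\le h\le x/L$. Hence $x/(2C_3h)\le N\le\sqrt n$, provided that $L\ge C_3$.

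*Step 2: several levels are good together.* Call level $j$ *good* if at least one of its $N$ samples lies in $B_{y_j}\cap\{0\le\ell_{y_j}\le h\}$ and none lies in $B_{y_j}\cap\{\ell_{y_j}<-h\}$.

Given $I$ and the common part, the $N$ samples are independent, and each lies in the first set with some probability $\chi$. On $\Omega_0$, (3.9) gives $N\chi\le1$, so $1-(1-\chi)^N\ge N\chi/2$. A union bound for the second set now yields
$$P(\Omega_0,\ j\text{ is good})\ge\frac N{y_j}\Theta_{y_j}(h)-\sqrt n\,e^{-n/8}\ge\frac p{4C_3}=:p_1.$$
The last inequality holds for small $t_*$, because $n\ge t_*^{-2}$.

Choose $M\ge\max\{k+1,2k/p_1\}$. Let $U$ be the number of good levels on $\Omega_0$, and let $U=0$ elsewhere. Then
$$Mp_1\le\mathbb EU\le k+MP(U\ge k+1),$$
so $P(U\ge k+1)\ge p_1/2$. Hence there are $k+1$ levels, which we relabel $0,\dots,k$, such that
$$P(\Omega_0,\ \text{levels }0,\dots,k\text{ are good})\ge p_2:=\frac{p_1}2\binom M{k+1}^{-1}.\tag{3.10}$$
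Discard the other levels and put $u=(u_0,\dots,u_k)$. From now on constants may depend on $p$, through the finitely many possible sets of $s_j$. They do not depend on $L$.

*Step 3: good levels confine $u$ to a sparse set.* Put $K=Lh$, so that $K\le\sqrt n\,t^m$. Tile $\mathbb R^{k+1}$ by cubes $\mathcal Q=\prod_j[a_j,a_j+K)$. A completion of level $j$ is *relevant* to $\mathcal Q$ if its value $v$ lies in $[a_j-K,a_j+K)$. Call $\mathcal Q$ *crowded* if more than $L^{1+1/(2k)}$ completions are relevant to it.

On $\Omega_0$, (3.9) shows that the expected number of completions relevant to a fixed cube, given $I$, is at most $2(k+1)L$. Given $I$, the vector $u$ is independent of the completions. By Markov's inequality,
$$P(\Omega_0,\ u\text{ lies in a crowded cube})\le CL^{-1/(2k)}.\tag{3.11}$$

Now fix $I$, with $\Omega_0$ holding, and fix all the completions. For a given completion of level $j$, the sample lies in $B_{y_j}$ exactly when $\sum_{i\in I}f_i(\zeta_i)$ lies in a certain set of complexity $\kappa$. Let $\mathcal Q$ be a cube that is not crowded. By (3.6), the list of these memberships over the completions relevant to $\mathcal Q$ takes at most $CL^{k+1/2}$ values as the common part varies.

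Suppose that $u\in\mathcal Q$ and that level $j$ is good. Consider the completions of level $j$ whose samples lie in $B_{y_j}$. One of them has $v\in[u_j-h,u_j]$, and is therefore relevant to $\mathcal Q$. None of them has $v>u_j+h$. So the largest $v$ among the relevant ones is within $h$ of $u_j$, and this largest value is determined by the list.

Consequently, if all $k+1$ levels are good and the cube containing $u$ is not crowded, then $u$ lies in a Borel set $\Gamma$ with two properties. It depends only on $I$ and the completions, and each $\Gamma\cap\mathcal Q$ is covered by $CL^{k+1/2}$ cubes of side $2h$.

*Step 4: $u$ is unlikely to lie in such a set.* Keep $I$ and the completions fixed. By Lemma 3.3, $u=\mathsf G\xi$, where $\xi_l=\sum_{i\in I}\langle\phi_l,Z_i\rangle$. The summands of $\xi$ are i.i.d., bounded and centered, with covariance close to the identity. Hence $\mathbb E|\xi|^2\le Cn$, and $|\mathbb Ee^{is\cdot\xi}|\le e^{-cn|s|^2}$ for $|s|\le\epsilon$, where $\epsilon>0$ is fixed. Esseen's (1968) concentration inequality gives
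$$\sup_zP\big(\xi\in z+[0,1]^{k+1}\big)\le C_{k,\epsilon}\int_{|s|\le\epsilon}|\mathbb Ee^{is\cdot\xi}|\,ds\le Cn^{-(k+1)/2}.\tag{3.12}$$

Let $R\ge1$, and let $\mathcal B$ be the ball of radius $R\sqrt n$ about the origin. Let $\mathcal U$ be the union of the cubes $\mathcal Q$ that meet $\mathsf G\mathcal B$. Since $K\|\mathsf G^{-1}\|\le C\sqrt n$, the set $\mathsf G^{-1}\mathcal U$ lies in a ball of radius $CR\sqrt n$.

Consider the unit lattice cubes that meet $\mathcal B\cap\mathsf G^{-1}\Gamma$. Their images under $\mathsf G$ have diameter at most $Ct\le Ch$, so they lie in the $Ch$-neighborhood of $\Gamma\cap\mathcal U$. Each cube $\mathcal Q\subset\mathcal U$ contributes to this neighborhood a volume of at most
$$CL^{k+1/2}h^{k+1}=CL^{-1/2}\operatorname{vol}(\mathcal Q).$$
Linear maps preserve ratios of volumes. The number of these unit cubes is therefore at most
$$CL^{-1/2}\operatorname{vol}(\mathsf G^{-1}\mathcal U)\le CL^{-1/2}(R\sqrt n)^{k+1}.$$
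By (3.12) and Chebyshev's inequality, the conditional probability that $u\in\Gamma$ is at most $CL^{-1/2}R^{k+1}+CR^{-2}$.

Combining this with (3.10) and (3.11), we get
$$p_2\le C\big(L^{-1/(2k)}+L^{-1/2}R^{k+1}+R^{-2}\big).$$
Choosing first $R$ and then $L$ large gives a contradiction. □

**Proof of Proposition 3.2.** Write $t=t_y$ and $n_1=\lfloor n/2\rfloor$. Let $G_1,G_2$ be the sums of $Z_i-\mu_y$ over the two halves. For $|s|\le\sqrt n$ define
$$E_l(s)=\Big\{\big|\langle w_y,G_1\rangle-s-K^2(\alpha_l-q(a_l,a_l))\big|\le C_1,\ \ |G_1-K\sqrt n\,a_l|\le C_4\sqrt n\Big\},$$
$$E'_j(s)=\Big\{\big|\langle w_y,G_2\rangle+s-K^2(\beta_j-q(b_j,b_j))\big|\le C_1,\ \ |G_2-K\sqrt n\,b_j|\le C_4\sqrt n\Big\}.$$
We first show that, for a large constant $C_4$,
$$\min\{P_y(E_l(s)),\,P_y(E'_j(s))\}\ge n^{-1/2}e^{-CK^2}.\tag{3.13}$$

Write $a_l=\Sigma a'$, and tilt the first half by $\theta_y+\vartheta$, where $\vartheta=K\sqrt n\,a'/n_1$. Under this tilt, $G_1$ has mean
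$$n_1\{\nabla\Lambda(\theta_y+\vartheta)-\nabla\Lambda(\theta_y)\}=K\sqrt n\,a_l+O(Kt\sqrt n+K^2).$$
Also $\langle w_y,K\sqrt n\,a_l\rangle=O(Kt\sqrt n)$, because $a_l\perp w_0$.

If $c$ is small, the mean is thus within $\sqrt n$ of $K\sqrt n\,a_l$. After centering, the interval prescribed for $\langle w_y,G_1\rangle$ lies in $[-3\sqrt n,3\sqrt n]$. By (3.3) and (3.2), the tilted probability of $E_l(s)$ is at least $c/\sqrt n$ once $C_4$ is large.

By convexity of $\Lambda$, the density of $P_y$ on the first half with respect to the tilted law is at least $e^{-\langle\vartheta,G_1\rangle}$. On $E_l(s)$ this is at least $e^{-CK^2}$. The same argument applies to $E'_j(s)$, and (3.13) follows.

On $E_l(s)\times E'_j(s)$ we have $G=K\sqrt n(a_l+b_j)+O(\sqrt n)$ and $|\ell_y|\le CK^2t$. By (2.1) and Taylor's formula at $\mu_y$,
$$\sqrt n\,(T_n-y)=\langle w_y,G\rangle+\frac{q(G,G)}n+O\Big(1+\frac{t|G|^2}n+\frac{|G|^3}{n^2}\Big)=K^2M_{lj}+O(K).$$
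If $K_0$ is large, (3.7) therefore holds for every choice of $z_l\in E_l(s)$ and $z_j'\in E'_j(s)$.

Draw these halves independently, each from $P_y$ conditioned on its own set. At least one pair lies in $F$, and the number of pairs is fixed. So for some $l$ and $j$,
$$P_y\big(F\mid E_l(s)\times E_j'(s)\big)\ge c.$$
By (3.13), the part of $F$ in this rectangle has $P_y$-probability at least $n^{-1}e^{-CK^2}$.

Finally, let $s$ run over the multiples of $C_5K^2$ in $[-\sqrt n,\sqrt n]$. For large $C_5$, the sets $\bigcup_lE_l(s)$ are disjoint, and there are at least $c\sqrt n/K^2$ of them. Summing over $s$ and enlarging $C$ proves the proposition. □

## References

Alon, N., Frankl, P., and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. In *26th Annual Symposium on Foundations of Computer Science*, 277–280.

Bentkus, V., Götze, F., and Zitikis, R. (1994). Lower estimates of the convergence rate for $U$-statistics. *The Annals of Probability*, 22(4):1707–1714.

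Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13(2):581–599.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *The Annals of Statistics*, 3(6):1189–1242.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 9:290–308.

Gao, L., Shao, Q.-M., and Shi, J. (2022). Refined Cramér-type moderate deviation theorems for general self-normalized sums with applications to dependent random variables and winsorized mean. *The Annals of Statistics*, 50(2):673–697.

Jing, B.-Y., Liu, Y., Wang, S., and Zhou, W. (2026). Optimal normal approximation for symmetric statistics. arXiv:2610.02724.

Liu, S.-H., Shao, Q.-M., and Xu, J.-Y. Cramér-type moderate deviation for general self-normalized non-linear statistics. Manuscript.

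Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer, New York.

Ney, P. (1983). Dominating points and the asymptotics of large deviations for random walk on $\mathbb R^d$. *The Annals of Probability*, 11(1):158–167.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316:573–577.

Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli*, 22(4):2029–2079.

Suzuki, T. (1978). Asymptotic sufficiency up to higher orders and its applications to statistical tests and estimates. *Osaka Journal of Mathematics*, 15(3):575–588.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.
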